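# Can Q-Value Advice Be Used Without Its Scale?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golowich and Moitra showed that a prediction of the optimal $Q$-function that never underrates the optimal action, and is misleading on only $m$ state-action pairs, reduces the regret over $K$ episodes to about $\sqrt{mK}$. Their conditions compare predicted numbers with true values, so a change of scale can destroy them. We ask what remains when the conditions hold only after an unknown monotone transformation, so that only the order of the predictions is informative. We show that the minimax regret becomes $m^{1/3}K^{2/3}$, up to logarithmic factors and powers of the horizon, with no assumption on the transitions. We also determine the price of not knowing $m$: regret $B\ge\sqrt K$ on exact predictions is compatible with regret $B+K\sqrt{m/B}$ for all $m$ at once, and the second term cannot be improved. These algorithms take exponential time. We also give a polynomial-time variant of $Q$-learning with regret about $m^{1/6}K^{5/6}$.

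## 1 Introduction

Worst-case regret bounds for reinforcement learning (RL) grow with the number of states, and prior information is one way to escape them. Golowich and Moitra [GM22] studied prior information in the form of a prediction $\tilde Q$ of the optimal $Q$-function $Q^\star$. They proved that if $\tilde Q$ does not underestimate optimal actions, then the learner pays only for the entries of $\tilde Q$ that can mislead it.

This guarantee relies on $\tilde Q$ being expressed in the right units. Halving a good prediction can make it underestimate every optimal action, and adding a constant can make every entry misleading. Neither operation changes which entries look better than which. In this paper we determine how much of the value of the advice lies in this order.

### 1.1 Model overview

We work with an episodic Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$, played for $K$ episodes. Suppose for now that optimal actions are unique. Following [GM22], a function $G$ is a *distillation* of $Q^\star$ if it is at least $V^\star$ at the optimal action of every state. Its *fooling set* consists of the entries that exceed $V^\star$, together with the suboptimal entries that equal it.

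**Definition 1.1 (RL with ordinal predictions).** The learner receives $\tilde Q=(\tilde Q_1,\dots,\tilde Q_H)$. We say that $\tilde Q$ has *ordinal fooling number* at most $m$ if there are nondecreasing maps $\phi_1,\dots,\phi_H$ for which $(\phi_h\circ\tilde Q_h)_h$ is a distillation with a fooling set of size at most $m$. The learner knows neither the maps nor the set.

For example, apply any strictly increasing function to $Q^\star$. Then raise any $m$ entries, and lower any number of entries of suboptimal actions. The result has ordinal fooling number at most $m$. Distortions of scale are natural when the predictions come from a simulator with different reward units, or from a critic trained on comparisons.

Our question is: *Is the order of the predictions enough to remove the polynomial dependence on the number of states? If so, what does losing the scale cost?*

### 1.2 Overview of results

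In this subsection $\tilde O$ and $\tilde\Theta$ hide factors polynomial in $H$ and $\log(SAK)$. Without advice the minimax regret is $\tilde\Theta(\sqrt{SAK})$ for large $K$. If every $\phi_h$ is the identity, [GM22, Theorem 1.1] gives $\tilde O(\sqrt{mK})$. Our first result shows that losing the scale changes the exponents but does not bring back $S$ or $A$.

**Theorem 1.1 (Informal version of Theorems 3.1 and 3.2).** *For $\log K\lesssim m\le K$ and sufficiently large $S$ and $H$, the minimax regret over instances with ordinal fooling number at most $m$ is $\tilde\Theta(m^{1/3}K^{2/3})$.*

The algorithm of [GM22] does not need to know $m$. With ordinal predictions, not knowing $m$ has a polynomial cost.

**Theorem 1.2 (Informal version of Theorems 3.2 and 3.3).** *Suppose the initial state is fixed. For every $B\in[\sqrt K,K]$, one algorithm has regret*
$$\tilde O\Big(B+\min\big\{K\sqrt{m/B},\ SAK/B\big\}\Big)$$
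*on every instance, where $m$ is the unknown ordinal fooling number. Conversely, for $\log K\lesssim m\le B$, regret at most $B$ on exact predictions forces regret $\Omega(K\sqrt{m/B})$ on some instance with ordinal fooling number at most $m$.*

With $B=\sqrt{\lambda SAK}$, the last term of the upper bound is the uniform robustness guarantee $\sqrt{SAK/\lambda}$ of [GM22].

The algorithms behind these theorems maintain exponentially many hypotheses. At a worse rate, this can be avoided.

**Theorem 1.3 (Informal version of Theorem 3.4).** *Given $m\ge1$, a model-free algorithm running in polynomial time has regret $\tilde O(m^{1/6}K^{5/6})$.*

We do not know whether the optimal rate is attainable in polynomial time, and we have not optimized the powers of $H$.

### 1.3 Warm up: Binary trees

First consider why the order must compare different states. Take a binary tree of depth $H$ in which one unknown path earns reward 1, and let $\tilde Q$ be constant. If each state could have its own map $\phi$, we could send the constant to $V^\star$ at that state. Only the $H$ wrong turns along the path would be fooling. Yet the regret is $\Omega(K)$ as soon as $2^H\ge2K$.

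A common map $\phi_h$ rules out this example, because the valuable node at each depth must then be ranked near the top. Intermediate rewards can hide it again. Put rewards on the edges so that the remaining values at each depth are spaced $4\gamma$ apart, while all paths have the same total reward. Raising one path by $2\gamma$ now changes no comparison between nodes. There is room for about $1/\gamma$ such values, and each can be shared by about $m$ paths. Searching $m/\gamma$ paths costs regret $m/\gamma^2$, while not searching costs $\gamma K$. The two balance at $m^{1/3}K^{2/3}$.

For an upper bound, one would like to cut the ranking into $1/\gamma$ intervals of nearly equal value and treat each interval as one state-action pair. The difficulty is that the cuts are unknown. An observation bounds only the values of entries ranked *below* it. An optimistic learner that keeps meeting slightly higher entries can therefore spend $\Omega(S)$ episodes locating a single cut.

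### 1.4 Related work

**RL with predictions.** The closest work is [GM22], from which we take the notions of distillation and fooling set. Later work uses multiplicative approximations of $V^\star$ [GPZ+22], upper and lower value envelopes [RH25], $Q$-value advice combined with a trusted baseline [LLRW23], or a reference function that is either exact or far from $Q^\star$ at each entry [LZ26]. All of these measure the quality of advice numerically.

**Monotonicity and function approximation.** Monotone functions have been learned in online regression [KKM16] and used for calibration in offline RL [vdLK26]; neither setting involves exploration. Regret bounds for aggregation and adaptive discretization assume a known partition [DVZ19] or metric [SBY19]. General bounds such as those of [JLM21] do not give our results, since monotone functions of $\tilde Q$ are not closed under Bellman backups and can have eluder dimension linear in $SA$. Realizability alone is insufficient in general [WAS21].

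**Techniques.** Our first algorithm draws on specialist experts [FSSW97], an optimistic term in the loss [DMZZ21], and exploration guided by an ensemble [ALL+09, CR26]. Lemma 6.5 adapts the union bound over doubling schedules of [ZCLD24]. The updates of our second algorithm resemble delayed $Q$-learning [SLW+06]. The lower bound combines potential-based rewards [NHR99] with arguments from continuum-armed bandits [Kle04] and regret frontiers [Lat15]. Theorem 3.3 follows the idea of [Had19, ZN20] that short, broad searches can protect longer, narrow ones.

## 2 Preliminaries

We use the setting of [GM22]. Write $\mathcal Z=\mathcal S\times\mathcal A\times[H]$ and $Z=SAH$, and let $\mathcal Z_h$ be the set of triples at step $h$. A triple $z=(x,a,h)$ has an unknown deterministic reward $r(z)\in[0,1]$ and an unknown next-state distribution $P_z$. We write $P_zv$ for the expectation of $v$ under $P_z$. The *gap* of $z$ is $\Delta(z)=V_h^\star(x)-Q^\star(z)$. All value functions vanish at step $H+1$.

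In episode $k$ the learner selects a policy $\pi^k$, and an adversary selects $x_1^k$. We set
$$\mathrm{Reg}_K=\sum_{k=1}^K\big(V_1^\star-V_1^{\pi^k}\big)(x_1^k),\qquad \iota=\log(8ZK/\delta),$$
where $\delta\in(0,1)$ is a failure probability.

**Curves.** Order each $\mathcal Z_h$ by the value of $\tilde Q$, breaking ties in a fixed way. The words *above*, *below* and *highest* refer to this order. A *curve* is a function $f:\mathcal Z\to[0,1]$ that is nondecreasing on each $\mathcal Z_h$. On $\mathcal Z_h$, a curve is a unique mixture of the indicators of the $SA+1$ upper intervals, including the empty one. We identify the set of curves with a product of $H$ simplices in this way.

**Normalization.** In the algorithms and in all proofs of upper bounds, rewards and values are divided by $H$. Thus $r\le1/H$ and true values lie in $[0,1]$. The statements in Section 3 use the original units.

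## 3 Learning with ordinal predictions: main results

### 3.1 Properties of the predictions

**Definition 3.1 (After [GM22]).** Let $\xi\ge0$. A function $G:\mathcal Z\to\mathbb R$ is a *$\xi$-approximate distillation* if for every $(x,h)$ some $z=(x,a,h)$ satisfies $\Delta(z)+[Q^\star(z)-G(z)]_+\le\xi$. Its fooling set $\mathcal F_\xi(G)$ consists of the triples $z=(x,a,h)$ for which
$$G(z)>V_h^\star(x)+2\xi,\qquad\text{or}\qquad G(z)\ge V_h^\star(x)-\xi\ \text{ and }\ \Delta(z)>2\xi.$$

This set is contained in the set $\mathcal F(\xi,2\xi)$ of [GM22]. We no longer assume unique optimal actions.

**Definition 3.2 (Ordinal fooling number).** A *recalibration* of $\tilde Q$ is a function $G(x,a,h)=\phi_h(\tilde Q_h(x,a))$ with each $\phi_h:\mathbb R\to[0,H]$ nondecreasing. Let $m_\epsilon$ be the minimum of $|\mathcal F_\xi(G)|$ over all $\xi\in[0,\epsilon]$ and all recalibrations $G$ that are $\xi$-approximate distillations.

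Taking $\phi_h\equiv H$ shows that $m_\epsilon\le m_0\le Z$ for arbitrary predictions. If $m_0=0$, the highest action at every state is optimal.

### 3.2 Main theorems

**Theorem 3.1.** *Let $0<\epsilon\le1/(10H)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}_K=O\Big(H^2\epsilon K+\frac{H^2(m_\epsilon+H)\iota^3}{\epsilon^2}\Big).$$
*In particular, given a bound $m\ge m_0$, regret $O(H^2\iota\,(m+H)^{1/3}K^{2/3})$ is achievable.*

**Theorem 3.2.** *Let $\max\{2^{10},\log_2K\}\le m\le B\le K$, and suppose $A\ge2$, $S\ge8\sqrt{mB}+2$ and $H\ge\log_2K+5$. If an algorithm has $\mathbb E\,\mathrm{Reg}_K\le B$ whenever $\tilde Q=Q^\star$, then*
$$\mathbb E\,\mathrm{Reg}_K\ge2^{-11}K\sqrt{m/B}$$
*on some instance with $m_0\le m$. This holds even if only instances with a fixed initial state are considered.*

Taking $B=m^{1/3}K^{2/3}$ shows that every algorithm has expected regret at least $2^{-11}m^{1/3}K^{2/3}$ on some instance with $m_0\le m$.

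**Theorem 3.3.** *Suppose the initial state is fixed, $K\ge2$ and $\delta=K^{-2}$. For each $B\in[\sqrt K,K]$ there is an algorithm which, for all MDPs and all predictions, satisfies*
$$\mathbb E\,\mathrm{Reg}_K=O\Big(H^3\iota^4\Big(B+\min\big\{K\sqrt{m_0/B},\ SAK/B\big\}\Big)\Big).$$

**Theorem 3.4.** *Let $1/\epsilon\in\{1,\dots,K\}$ and $m\ge m_\epsilon$. Algorithm 2 runs in time $\mathrm{poly}(S,A,H,K)$, and with probability at least $1-\delta$ it satisfies*
$$\mathrm{Reg}_K=O\Big(H^2\epsilon K+\frac{H^2(m+1)\iota^3}{\epsilon^5}\Big).$$
*For $m\ge m_0$, tuning $\epsilon$ gives regret $O(H^2\iota^{1/2}(m+1)^{1/6}K^{5/6})$.*

## 4 Algorithm overview

### 4.1 The optimal algorithm

**Open and closed triples.** Every triple starts *closed*, meaning that its value is read from a curve. The algorithm may *open* it, after which it is estimated from its own samples. The next states observed after the opening are grouped into consecutive batches of sizes $N_0,2N_0,4N_0,\dots$, where $N_0=\lceil H^2\iota\rceil$. For an open triple $z$ and a function $v$ on states, put
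$$(\mathsf Tv)(z)=\begin{cases}1&\text{if }z\text{ has no complete batch},\\ r(z)+\hat P_bv+\sqrt{\iota/N_b}&\text{otherwise.}\end{cases}$$
Here $b$ is the latest complete batch, $N_b$ is its size and $\hat P_b$ is its empirical distribution. For a curve $f$ and $z\in\mathcal Z_h$, define
$$Q^f(z)=\begin{cases}f(z)&z\text{ closed},\\(\mathsf TV^f_{h+1})(z)&z\text{ open},\end{cases}\qquad V_h^f(x)=\max_aQ^f(x,a,h).\tag{1}$$

**Hypotheses.** A *hypothesis* $\theta$ consists of a deterministic policy $\pi_\theta$ and a set $D_\theta\subseteq\mathcal Z$ of *flagged* triples. We require that at every $(x,h)$, all actions above $\pi_{\theta,h}(x)$ are flagged. Define $V^{\theta,f}$ by the recursion (1), with the action of $\pi_\theta$ in place of the maximum.

Rewards and bonuses are each at most $1/H$, so backward induction gives three facts:

- All these functions take values in $[0,3]$.
- The map $f\mapsto V^f$ is 1-Lipschitz in the supremum norm.
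- The map $f\mapsto V_h^{\theta,f}(x)$ is affine, with nonnegative coefficients that sum to at most 1.

Each hypothesis learns its own curve $f_\theta$ within the closed convex set
$$\mathcal K_\theta=\big\{\text{curves }f:\ f(x,a,h)\le V_h^{\theta,f}(x)+5\epsilon\ \text{ for all }(x,a,h)\notin D_\theta\big\}.$$
This set changes as data arrive, but it always contains every curve bounded by $5\epsilon$.

---

**Algorithm 1.** Let $\eta=c\epsilon^2/(H\iota^2)$ for a sufficiently small absolute constant $c\le1/100$. Initialize weights $W(\theta)=(2Z)^{-|D_\theta|}$, and let every $f_\theta$ be the uniform mixture at each step. Throughout, $\nu$ denotes the current normalized weights. In each episode:

1. While some closed $z$ has $\nu(z\in D_\theta)>\epsilon$, open $z$ and halve the weight of every hypothesis that flags it.

2. Replace each $f_\theta$ by its relative-entropy projection onto $\mathcal K_\theta$.

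3. Set $\kappa_{H+1}\equiv0$. For $h=H,\dots,1$ and $z\in\mathcal Z_h$, set
$$g_\theta(z)=[f_\theta(z)-\kappa_{h+1}(\theta)]_+,\qquad q(z)=\max\{v:\nu(g_\theta(z)\ge v)\ge2\epsilon\},$$
$$\kappa_h(\theta)=\kappa_{h+1}(\theta)+\max_{z\in\mathcal Z_h}[g_\theta(z)-q(z)]_+.$$

4. At $(x,h)$, play an open action with $Q^q(x,a,h)\ge V_h^q(x)-5\epsilon$ if one exists. Otherwise play the highest closed action. Let $z_h=(x_h,a_h,h)$, $h\in[H]$, be the resulting trajectory.

5. If $z_h$ is closed and $q(z_h)>0$, set
$$\Theta_h=\{\theta:g_\theta(z_h)\ge q(z_h),\ z_h\notin D_\theta\},\qquad w_h(\theta)=\frac{\mathbf 1[\theta\in\Theta_h]}{\nu(\Theta_h)}.$$
Otherwise set $w_h\equiv0$. Define the affine loss
$$\ell_\theta(f)=-V_1^{\theta,f}(x_1)+\sum_hw_h(\theta)\Big(f(z_h)-r(z_h)-V_{h+1}^{\theta,f}(x_{h+1})-7\epsilon\Big).$$

6. Multiply $W(\theta)$ by $\exp(-\eta\ell_\theta(f_\theta))$. Then update $f_\theta$ by an exponentiated-gradient step on $\ell_\theta$ with rate $\eta$, as in Lemma A.2. Finally, add the new samples to the batches.

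---

Steps 1 and 3 ensure that $\nu(\Theta_h)\ge2\epsilon-\epsilon$. Hence $w_h$ is well defined and $w_h\le1/\epsilon$.

### 4.2 A polynomial-time algorithm

The second algorithm partitions each $\mathcal Z_h$ into intervals, called *cells*, and pools evidence within each cell. Pooling can lower a value that should have stayed high. The algorithm therefore restarts periodically, first splitting the cells that could have caused such an error.

---

**Algorithm 2.** Let $\tau=\iota/\epsilon$. Start with one cell at each step. Divide the episodes into epochs of length $n=\lceil\epsilon K/\iota\rceil$, the last possibly shorter. In each epoch:

1. Set $Q\equiv1$ and set all counters to zero. Write $V_h(x)=\max_aQ(x,a,h)$.

2. In each episode, act greedily with respect to $Q$, breaking ties toward the highest action. Then for $h=1,\dots,H$, let $v=Q(z_h)$ and let $I$ be the cell containing $z_h$. If $v>0$:

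   (a) Add $v-r(z_h)-V_{h+1}(x_{h+1})-2\epsilon$ to the counters $C(z_h,v)$ and $C(I,v)$.

   (b) If $C(z_h,v)>\tau$, set $Q(z_h)=v-\epsilon$.

   (c) If $C(I,v)>(m+1)(\tau+1)$, then $I$ *fires at level $v$*: set $Q(z)\leftarrow\min\{Q(z),v-\epsilon\}$ for every $z\in\mathcal Z_h$ in or below $I$.

3. At the end of the epoch, for each $h$ and $v$, mark the highest cell at step $h$ that fired at level $v$, if any. Bisect every marked cell that is not a singleton.

---

## 5 Proof overview

The proof of Theorem 3.1 has three parts.

1. The quantile $q$ need not dominate $Q^\star$. By monotonicity, however, it dominates each hypothesis up to an offset $\kappa_h(\theta)$ that is small on average (Lemma 6.2). The offsets cancel in Bellman residuals, so the residual at a closed triple can be charged to the hypotheses in $\Theta_h$ (Lemma 6.3).

2. Once a policy is fixed, the loss is affine in the curve. Learning the curve therefore has complexity $H\log(SA+1)$. Treating a discretized curve as part of the hypothesis would cost an additional factor of $1/\epsilon$.

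3. Each opened triple costs $\tilde O(1/\epsilon)$ regret (Lemma 6.6). The halving in step 1 lowers the potential by enough to pay for this, while the correct hypothesis is halved at most $m_\epsilon$ times (Lemma 6.7). This is why the bound is linear in $m_\epsilon$ and only logarithmic in $A$.

For Theorem 3.4, the shortfall in optimism during an epoch is bounded by the variation of the true curve over the cells bisected at its end. A monotone curve has total variation at most 1 at each depth of the bisection tree, so these variations have a logarithmic sum.

## 6 Proofs for the optimal algorithm

### 6.1 The reference hypothesis

**Lemma 6.1.** *For every $\epsilon>0$ there are a hypothesis $\theta^\circ=(\pi^\circ,D^\circ)$ with $|D^\circ|=m_\epsilon$ and a curve $f^\circ$ such that $U=V^{\pi^\circ}$ satisfies:*

1. *$U_h\ge V_h^\star-2\epsilon$;*
2. *$f^\circ(x,\pi_h^\circ(x),h)\ge U_h(x)$;*
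3. *$f^\circ(x,a,h)\le U_h(x)+5\epsilon$ whenever $(x,a,h)\notin D^\circ$.*

*Proof.* Take $G$ and $\xi$ attaining $m_\epsilon$ and divide both by $H$, so that $\xi\le\epsilon/H$. Set $D^\circ=\mathcal F_\xi(G)$ and $f^\circ=\min\{1,G+\xi\}$. Let $\pi_h^\circ(x)$ be the highest action with gap at most $2\xi$. Summing the gaps along a trajectory gives item 1.

The action supplied by Definition 3.1 has gap at most $\xi$ and satisfies $G\ge V_h^\star(x)-\xi$. By monotonicity, the last inequality also holds for $\pi_h^\circ(x)$ and for all actions above it. This gives item 2. It also shows that the actions above $\pi_h^\circ(x)$ are fooling, so $\theta^\circ$ is a hypothesis. Outside $D^\circ$ we have $f^\circ\le V^\star+3\xi\le U+5\epsilon$. ∎

### 6.2 Bounding the return of an episode

Fix an episode, and abbreviate $V^\theta=V^{\theta,f_\theta}$.

**Lemma 6.2.** *The function $q$ is a curve, and $\mathbb E_\nu\kappa_1\le2H\epsilon$.*

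*Proof.* Each $g_\theta$ is a curve, hence so is their pointwise quantile. Fix $h$ and $v\in(0,1]$. Let $E_v$ be the set of $\theta$ for which $q(z)<v\le g_\theta(z)$ for some $z\in\mathcal Z_h$. If $E_v$ is nonempty, let $z_v$ be the highest triple with $q(z_v)<v$. Every $\theta\in E_v$ has $g_\theta(z_v)\ge v$, so $\nu(E_v)<2\epsilon$ by the definition of $q(z_v)$. Since
$$\kappa_h(\theta)-\kappa_{h+1}(\theta)\le\int_0^1\mathbf 1[\theta\in E_v]\,dv,$$
each of the $H$ increments has mean at most $2\epsilon$. ∎

Define the residuals $\rho_h=V_h^q(x_h)-r(z_h)-V_{h+1}^q(x_{h+1})$. Since $q$ is a curve, step 4 guarantees that $V_h^q(x_h)=q(z_h)$ whenever $z_h$ is closed.

**Lemma 6.3.** *The following hold for all $\theta$ and $h$.*

1. *For every $x$, $V_h^q(x)\ge V_h^\theta(x)-\kappa_h(\theta)$. If $z=(x,\pi_{\theta,h}(x),h)$ is open, then $Q^q(z)\ge V_h^\theta(x)-\kappa_{h+1}(\theta)$.*
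2. *If $w_h(\theta)>0$, then $\pi_{\theta,h}(x_h)=a_h$ and $\rho_h\le f_\theta(z_h)-r(z_h)-V_{h+1}^\theta(x_{h+1})$.*

*Proof.* We prove item 1 by backward induction. If $z$ is open, apply $\mathsf T$ to the inequality at step $h+1$, and use $\kappa_h\ge\kappa_{h+1}\ge0$. If $z$ is closed, then
$$Q^q(z)=q(z)\ge g_\theta(z)-\big(\kappa_h(\theta)-\kappa_{h+1}(\theta)\big)\ge f_\theta(z)-\kappa_h(\theta)=V_h^\theta(x)-\kappa_h(\theta).$$

For item 2, the inequalities $g_\theta(z_h)\ge q(z_h)>0$ give
$$V_h^q(x_h)=q(z_h)\le f_\theta(z_h)-\kappa_{h+1}(\theta).\tag{2}$$
Together with item 1 at step $h+1$, this is the claimed bound on $\rho_h$.

Suppose $a'=\pi_{\theta,h}(x_h)$ differs from $a_h$. Since $z_h\notin D_\theta$, the action $a'$ is above $a_h$, and is therefore open. By item 1, the constraint $f_\theta\in\mathcal K_\theta$, and (2),
$$Q^q(x_h,a',h)\ge V_h^\theta(x_h)-\kappa_{h+1}(\theta)\ge f_\theta(z_h)-5\epsilon-\kappa_{h+1}(\theta)\ge V_h^q(x_h)-5\epsilon.$$
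Step 4 would then have played an open action, a contradiction. ∎

**Lemma 6.4.** *Let $R=\sum_hr(z_h)$ and $L=\mathbb E_\nu\,\ell_\theta(f_\theta)$. Then*
$$-R\le L+9H\epsilon+\sum_{h:\,z_h\text{ open}}\rho_h.$$

*Proof.* Telescoping gives $-R=-V_1^q(x_1)+\sum_h\rho_h$. By Lemmas 6.2 and 6.3, $-V_1^q(x_1)\le-\mathbb E_\nu V_1^\theta(x_1)+2H\epsilon$. A closed step with $q(z_h)=0$ has $\rho_h\le0$. At any other closed step $\mathbb E_\nu w_h=1$, so Lemma 6.3 bounds $\rho_h$ by the corresponding term of $L$ plus $7\epsilon$. ∎

### 6.3 Bounding the cost of open triples

Superscripts $k$ now index episodes. We may assume that all batches are drawn independently in advance and revealed as needed. Let $N_{\rm op}$ be the final number of open triples. Let $J$ be the number of openings plus the number of completed batches. Each triple contributes at most $2+\log_2K\le2\iota$ to $J$, so $J\le2\iota N_{\rm op}$.

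For a completed batch $b$ of a triple $z\in\mathcal Z_h$, let $Y_b$ be the maximum over all episodes of $[(\hat P_b-P_z)V_{h+1}^q]_+$.

**Lemma 6.5.** *With probability at least $1-2e^{-\iota}$, we have $\sum_bN_bY_b^2\le216H\iota J$.*

*Proof.* A *schedule* is a list of triples in which each appears at most $2\iota$ times. The first occurrence of a triple records its opening, and later occurrences record the completion of its successive batches. Fix a schedule of length $j$. Each of its $j+1\le e^{2\iota}$ prefixes determines, through (1), functions $V_{h+1}^f$ that depend only on $f$ and on batches at steps after $h$.

Fix a prefix and a batch $b$ of size $N$ at $z\in\mathcal Z_h$. Condition on all batches at later steps, and let $X=\sup_f(\hat P_b-P_z)V_{h+1}^f$, with the supremum over all curves.

Let $f^{(i)}$ be $f$ rounded down to multiples of $2^{-i}$. It is specified by $H2^i$ thresholds, so it has at most $e^{\iota H2^i}$ possible values. Moreover $f^{(i)}$ determines $f^{(i-1)}$, and $\|V^{f^{(i)}}-V^{f^{(i-1)}}\|_\infty\le2^{-i}$. Telescoping over $i$ and applying Hoeffding's maximal inequality to each term gives
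$$0\le\mathbb EX\le3\sqrt{\frac{2H\iota}N}+\sum_{i\ge1}2^{-i}\sqrt{\frac{2H2^i\iota}N}\le8\sqrt{\frac{H\iota}N}.$$
McDiarmid's inequality gives $\Pr[X>\mathbb EX+t]\le e^{-2Nt^2/9}$, and hence $\mathbb E\exp(N[X-\mathbb EX]_+^2/9)\le2$. It follows that $\mathbb E\exp(N[X]_+^2/18)\le2e^{64H\iota/9}$.

Let $\bar Y_b$ be the maximum of $[X]_+$ over the prefixes. Summing over them shows that the conditional expectation of $\exp(N_b\bar Y_b^2/18)$ is at most $e^{10H\iota}$. Given the later steps, the variables $\bar Y_b$ at step $h$ are independent. Integrating out steps $1,2,\dots,H$ in that order yields
$$\mathbb E\exp\Big(\frac1{18}\sum_bN_b\bar Y_b^2\Big)\le e^{10H\iota j},$$
where $b$ ranges over the batches completed in the schedule. By Markov's inequality, the sum exceeds $216H\iota j$ with probability at most $e^{-2\iota j}$.

There are at most $Z^j\le e^{\iota j}$ schedules of length $j$, and $\sum_{j\ge1}e^{-\iota j}\le2e^{-\iota}$. So the bound holds for all schedules at once. For the schedule that actually occurs, $Y_b\le\bar Y_b$. ∎

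**Lemma 6.6.** *There is an absolute constant $C_0$, independent of $c$, such that with probability at least $1-3e^{-\iota}$,*
$$\sum_{k,h:\,z_h^k\text{ open}}\rho_h^k\le C_0\Big(H\epsilon K+\frac\iota\epsilon+\frac{N_{\rm op}H\iota^2}\epsilon\Big).$$

*Proof.* Before its first batch is complete, an open triple is visited at most $N_0\le H\iota/\epsilon$ times, each time with residual at most $1+5\epsilon$. At any later visit, which uses some batch $b$,
$$\rho_h\le5\epsilon+\sqrt{\iota/N_b}+Y_b+\big(P_{z_h}V_{h+1}^q-V_{h+1}^q(x_{h+1})\big).$$
By Lemma A.1 with $\alpha=\epsilon$, the last terms sum to at most $9H\epsilon K+\iota/\epsilon$, except with probability $e^{-\iota}$. Batch $b$ is used for at most $2N_b$ visits, and
$$2N_b\big(\sqrt{\iota/N_b}+Y_b\big)\le2\epsilon N_b+\frac{\iota+N_bY_b^2}\epsilon.$$
Sum over $b$, using $\sum_bN_b\le HK$, Lemma 6.5 and $J\le2\iota N_{\rm op}$. ∎

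### 6.4 Bounding the losses of the hypotheses

**Lemma 6.7.** *With probability at least $1-2e^{-\iota}$,*
$$\sum_kL^k\le-\sum_kU_1(x_1^k)+2H\epsilon K+\frac{(m_\epsilon+H+2)\iota}\eta-\frac{\epsilon N_{\rm op}}{2\eta}.$$

*Proof.* Put $\sigma(\theta)=1+\sum_hw_h(\theta)$. Then $\sigma\le2H/\epsilon$, $\mathbb E_\nu\sigma\le2H$ and $|\ell_\theta|\le5\sigma(\theta)$. Consequently $\eta|\ell_\theta|\le1$ and $\eta\,\mathbb E_\nu\ell_\theta(f_\theta)^2\le100\eta H^2/\epsilon\le H\epsilon$. Write $\ell^k$, $f^k$, $w_h^k$ and $\sigma^k$ for the quantities belonging to $\theta^\circ$ in episode $k$.

*The weights.* A policy is determined by the set of triples above its actions, so at most $2^{|D|}$ hypotheses have $D_\theta=D$. The initial total weight is therefore at most $\sum_j\binom ZjZ^{-j}\le e$. Each opening multiplies the total by at most $1-\epsilon/2$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, step 6 multiplies it by at most $\exp(-\eta L^k+\eta H\epsilon)$.

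The weight of $\theta^\circ$ is halved at most $m_\epsilon$ times, so it ends at no less than $(4Z)^{-m_\epsilon}\exp(-\eta\sum_k\ell^k(f^k))$. Comparing it with the total gives
$$\sum_kL^k\le\sum_k\ell^k(f^k)+H\epsilon K+\frac{(m_\epsilon+1)\iota}\eta-\frac{\epsilon N_{\rm op}}{2\eta}.\tag{3}$$

*The curve of $\theta^\circ$.* By Hoeffding's inequality, except with probability $ZKe^{-2\iota}\le e^{-\iota}$, every batch of size at most $K$ satisfies $(\hat P_b-P_z)U_{h+1}\ge-\sqrt{\iota/N_b}$. On this event, backward induction and item 2 of Lemma 6.1 give $V^{\theta^\circ,f^\circ}\ge U$ in every episode. Item 3 then shows that $f^\circ\in\mathcal K_{\theta^\circ}$ in every episode.

The coefficients of the values $f(z)$ in $\ell^k$ have absolute sum at most $2\sigma^k$. In simplex coordinates, the supremum norms of the $H$ gradient blocks therefore also sum to at most $2\sigma^k$. Lemma A.2 and the inequality $2\eta\sigma^k\le\epsilon$ give
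$$\sum_k\ell^k(f^k)\le\sum_k\ell^k(f^\circ)+\frac{H\iota}\eta+\epsilon K+\epsilon\sum_{k,h}w_h^k.\tag{4}$$

*The loss of $f^\circ$.* Let $\zeta_h^k=P_{z_h^k}U_{h+1}-U_{h+1}(x_{h+1}^k)$. If $w_h^k>0$, then $z_h^k\notin D^\circ$, and by Lemma 6.3 the action played is that of $\pi^\circ$. Thus $f^\circ(z_h^k)\le r(z_h^k)+P_{z_h^k}U_{h+1}+5\epsilon$. Using $V^{\theta^\circ,f^\circ}\ge U$ again,
$$\ell^k(f^\circ)\le-U_1(x_1^k)+\sum_hw_h^k(\zeta_h^k-2\epsilon).\tag{5}$$
The weight $w_h^k\le1/\epsilon$ is determined before $x_{h+1}^k$ is drawn. Lemma A.1 with $\alpha=\epsilon^2$ gives, except with probability $e^{-\iota}$,
$$\sum_{k,h}w_h^k\zeta_h^k\le\epsilon\sum_{k,h}w_h^k+\iota/\epsilon^2.$$
Combine this with (3), (4) and (5). The terms in $\sum w_h^k$ cancel, and $\iota/\epsilon^2\le\iota/\eta$. ∎

## 7 Proofs for the polynomial-time algorithm

We keep $\pi^\circ$, $D^\circ$, $f^\circ$, $U$ and $\zeta_h^k$ from Section 6. Within an epoch, the entries of $Q$ are nonincreasing multiples of $\epsilon$ in $[0,1]$. Counter increments are at most 1, and a counter is not updated again after it crosses its threshold. Hence
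$$C(z,v)\le\tau+1,\qquad C(I,v)\le(m+1)(\tau+1)+1.\tag{6}$$

Let $\mathcal E$ be the event that in every epoch, all running sums of $\zeta_h^k-\epsilon$ are at most $\tau$ along each of the following sequences of visits:

- the visits that update a given counter $C(z,v)$;
- the visits to triples outside $D^\circ$ that update a given counter $C(I,v)$.

There are at most $2ZK^2$ such sequences. Apply Lemma A.1 to each, conditionally on the start of its epoch, with $\alpha=\epsilon$ and $t=8\iota$. This gives $\Pr[\mathcal E]\ge1-e^{-\iota}$.

For a given epoch, let $\Lambda_h=\max_x[U_h(x)-V_h(x)]_+$, evaluated at its end. Let $\omega_h$ be the sum of $\max_If^\circ-\min_If^\circ$ over the cells $I$ at step $h$ that are marked at its end.

**Lemma 7.1.** *On $\mathcal E$, every epoch satisfies $\Lambda_h\le\Lambda_{h+1}+5\epsilon+\omega_h$ for all $h$.*

*Proof.* Throughout the epoch, $V_{h+1}\ge U_{h+1}-\Lambda_{h+1}$. So at a visit to $(x,\pi_h^\circ(x),h)$ with value $v$, the counter increment is at most
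$$\big(v-\epsilon-U_h(x)+\Lambda_{h+1}\big)+(\zeta_h^k-\epsilon).\tag{7}$$
If step (b) lowers this triple to $v-\epsilon$, then on $\mathcal E$ the first bracket must be positive. Thus
$$\text{any value that step (b) assigns to }(x,\pi_h^\circ(x),h)\text{ exceeds }U_h(x)-\Lambda_{h+1}.\tag{8}$$

Now suppose $I$ fires at level $v$. We claim that some $z=(x,a,h)\in I\setminus D^\circ$ has $U_h(x)\le v-\epsilon+\Lambda_{h+1}$. By (6), triples in $D^\circ$ contribute at most $m(\tau+1)$ to $C(I,v)$, so the remaining visits contribute more than $\tau$. If all of these follow $\pi^\circ$, the claim follows from (7) and $\mathcal E$.

Otherwise one of them is to a triple $z=(x,a,h)\notin D^\circ$ with $a\ne\pi_h^\circ(x)$, and $a$ must be below $\pi_h^\circ(x)$. By the tie-breaking rule, $Q(x,\pi_h^\circ(x),h)\le v-\epsilon$ at that time. This value was not assigned by step (c), which would have lowered $Q(z)$ below $v$ as well. So (8) proves the claim.

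By item 3 of Lemma 6.1, every cell that fires at level $v$ therefore satisfies
$$\min_If^\circ\le(v-\epsilon)+\Lambda_{h+1}+5\epsilon.\tag{9}$$

Finally, consider the last value of $Q$ at a triple $z=(x,\pi_h^\circ(x),h)$. If it equals 1, or was assigned by step (b), it is at least $U_h(x)-\Lambda_{h+1}$. Otherwise it equals $v-\epsilon$ and was assigned by a firing at level $v$. Then $z$ lies in or below the cell $I$ marked for level $v$. Item 2 of Lemma 6.1 and (9) give
$$U_h(x)\le f^\circ(z)\le\max_If^\circ\le Q(z)+\Lambda_{h+1}+5\epsilon+\omega_h.$$
Since $V_h(x)\ge Q(z)$, the lemma follows. ∎

## 8 Proofs of main theorems

**Proof of Theorem 3.1.** Choose $c\le1/(2C_0)$. Sum Lemma 6.4 over the episodes and apply Lemmas 6.6 and 6.7. The cost $C_0N_{\rm op}H\iota^2/\epsilon$ of the openings is at most the credit $\epsilon N_{\rm op}/(2\eta)$, so
$$\sum_k\big(U_1(x_1^k)-R^k\big)=O\Big(H\epsilon K+\frac{H(m_\epsilon+H)\iota^3}{\epsilon^2}\Big).$$
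By Lemma A.1, except with probability $e^{-\iota}$,
$$\sum_k\big(R^k-V_1^{\pi^k}(x_1^k)\big)\le\epsilon K+\iota/\epsilon.\tag{10}$$
Add these inequalities, use $V_1^\star\le U_1+2\epsilon$, and multiply by $H$. The total failure probability is at most $6e^{-\iota}\le\delta$.

For the last assertion take $\epsilon=\iota((m+H)/K)^{1/3}$. If this exceeds $1/(10H)$, the trivial bound $HK$ suffices. ∎

**Proof of Theorem 3.2.** Let $\gamma$ be the largest power of two that is at most $2^{-8}\sqrt{m/B}$. Define $d$ by $2^d=1/(16\gamma)$, and let $2^{d'}$ be the largest power of two that is at most $m/4$. Then
$$2^d\le32\sqrt{B/m}\le\sqrt K,\qquad\frac m{128\gamma}\le2^{d+d'}\le8\sqrt{mB}.$$
For a binary string $s$, put $g(s)=\sum_{j\le\min\{|s|,d\}}s_j2^{-j-2}$. This is a multiple of $4\gamma$ in $[0,1/4)$.

*The instances.* We first define an MDP $M_0$. At the initial state, a safe action pays $1/2+\gamma$ and leads to a sink with no reward. A second action pays nothing and leads to the empty string. At a string $s$, action $a\in\{0,1\}$ pays $g(sa)-g(s)$ and appends $a$.

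When a string $u$ of length $d+d'$ is completed, the next state is instead a winning state with probability $1/2-g(u)$, and the sink otherwise. The winning state pays 1 at the following step, under any action, and leads to the sink. All remaining triples pay nothing and lead to the sink. The construction uses $2^{d+d'}+2$ states and $d+d'+2\le\log_2K+5$ steps.

Let $\tilde Q$ be the optimal $Q$-function of $M_0$. At a string $s$, both actions have predicted value $1/2-g(s)$. Let $M_u$ be $M_0$ with the winning probability of $u$ increased by $2\gamma$. In $M_u$, the optimal value of each proper prefix of $u$ rises by $2\gamma$, other strings are unaffected, and the initial state has value $1/2+2\gamma$.

*The ordinal fooling number in $M_u$.* At step 1, raise the two nonzero predicted values by $2\gamma$. At the step containing strings of length $i$, raise the predicted value $1/2-g(u_1\cdots u_i)$ by $2\gamma$ wherever it occurs. Leave all other values fixed. Distinct predicted values at a string step are at least $4\gamma$ apart, so this is a recalibration. It dominates the optimal $Q$-function of $M_u$, so it is a distillation.

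The fooling triples are the safe action, one action for each length $i<d$, and at most $2^{i-d+1}$ triples for each length $d\le i<d+d'$. Their number is at most $d+2^{d'+1}\le\frac12\log_2K+m/2\le m$.

*Change of measure.* Let $N_u$ count the episodes that complete $u$. In $M_0$, every completed string costs $\gamma$ in expectation, so $\gamma\sum_u\mathbb E_0N_u\le B$. Hence some $u$ has $\mathbb E_0N_u\le128B/m$, and then $\Pr_0[N_u>K/2]\le256/m\le1/4$.

The laws of the interaction with $M_0$ and $M_u$ differ only through one Bernoulli transition, whose two parameters lie in $[1/4,3/4]$. By the chain rule and the bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, their relative entropy is at most
$$\frac{128B}m\cdot\frac{4\gamma^2}{3/16}\le\frac18.$$
Pinsker's inequality gives $\Pr_u[N_u\le K/2]\ge1/2$. In $M_u$, each episode that does not complete $u$ costs at least $\gamma$. The expected regret is therefore at least $\gamma K/4\ge2^{-11}K\sqrt{m/B}$. ∎

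**Proof of Theorem 3.3.** Let $v^\star$ be the normalized optimal value, and let $\beta=C_1H^2\iota^3B$ for a large absolute constant $C_1$. For a run of $n\le K$ episodes, consider three learners.

1. The first always plays the highest action. Its regret is zero if $m_0=0$.
2. The second is Algorithm 1 with $\epsilon=B/n$, or any learner if $B/n>1/(10H)$. If $m_0\ge1$ and $n\le B^{3/2}/\sqrt{m_0}$, Theorem 3.1 or the trivial bound shows that its normalized regret is at most $\beta$.
3. The third is $Q$-learning with Hoeffding bonuses. By [JABJ18, Theorem 1], with probability $1-\delta$ its regret in the original units is $O(\sqrt{H^5SAn\log(SAHn/\delta)})$. Its normalized regret is thus at most $\beta$ if $n\le B^2/(SA)$.

Put $n_\star=\min\{K,\max\{1,B^{3/2}/\sqrt{m_0},B^2/(SA)\}\}$, reading $1/0$ as $\infty$. For each $n\le n_\star$, one of the three learners has regret at most $\beta$ with probability at least $1-\delta$.

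*The algorithm.* Start with $\underline v=0$. For $n=1,2,4,\dots$ up to $K$, run each learner afresh for $n$ episodes. Abort a run if, after $t$ episodes, its total return is below $t\underline v-2\beta$. If a run finishes with total return $R$, set $\underline v\leftarrow\max\{\underline v,(R-\beta)/n\}$. Stop as soon as $K$ episodes have been used. In each episode left over, play a uniformly random policy from the run that attained $\underline v$, or any policy if $\underline v=0$.

*Analysis.* There are $O(\log K)$ runs. Except with probability $O(K^{-2}\log K)$, the guarantees above all hold, and by Azuma's inequality the return of every prefix of every run is within $\sqrt{K\iota}\le\beta$ of the sum of the values of its policies. The exceptional event contributes $O(1)$ to the regret, so assume it does not occur.

Then $\underline v$ is at most the value of the policy mixture stored with it, and in particular $\underline v\le v^\star$. A run with regret at most $\beta$ is therefore never aborted. After stage $n\le n_\star$ we thus have $\underline v\ge v^\star-3\beta/n$. By the abort rule, any run lasting $t$ episodes has regret at most $t(v^\star-\underline v)+3\beta+1$.

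It follows that each run in a stage $n\le n_\star$ costs at most $10\beta$. After those stages, $v^\star-\underline v\le6\beta/n_\star$. The total expected regret is $O(\beta\log K+\beta K/n_\star)$. Substituting for $\beta$ and $n_\star$ and multiplying by $H$ proves the theorem. ∎

**Proof of Theorem 3.4.** Assume that $\mathcal E$ and (10) hold. Marked singletons contribute nothing to $\omega_h$, and every other cell is marked at most once. Cells at the same depth of the bisection tree are disjoint intervals, so the variations of $f^\circ$ over them sum to at most 1. The sum of $\omega_h$ over all epochs is therefore at most $\lceil\log_2SA\rceil\le2\iota$. Writing $V^k$ for the values at the start of episode $k$, Lemma 7.1 gives
$$\sum_k(U_1-V_1^k)(x_1^k)\le5H\epsilon K+2nH\iota\le7H\epsilon K+2H\iota.$$

There are at most $2\iota/\epsilon$ epochs, and each adds at most $1/\epsilon$ cells per step. So there are always at most $2\iota/\epsilon^2$ cells per step, and $O(H\iota^2/\epsilon^4)$ cell counters over all epochs.

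The difference $V_1^k(x_1^k)-R^k$ is the sum over $h$ of $V_h^k(x_h^k)-r(z_h^k)-V_{h+1}^k(x_{h+1}^k)$. Each of these terms is either nonpositive or equal to $2\epsilon$ plus the increment of a cell counter. By (6),
$$\sum_k\big(V_1^k(x_1^k)-R^k\big)\le2H\epsilon K+O\Big(\frac{H(m+1)\iota^3}{\epsilon^5}\Big).$$
Add the last two displays and (10), use $V_1^\star\le U_1+2\epsilon$, and multiply by $H$. The tuned bound follows by taking $1/\epsilon=\lceil(K/((m+1)\iota^3))^{1/6}\rceil$; it is trivial when $K<(m+1)\iota^3$. The running time is immediate from the description of the algorithm. ∎

## A Miscellaneous lemmas

Both lemmas are standard.

**Lemma A.1.** *Let $X_i$ be martingale differences, each lying in a predictable interval of length $c_i$. For $\alpha,t>0$, with probability at least $1-e^{-t}$, every $n$ satisfies $\sum_{i\le n}X_i\le\alpha\sum_{i\le n}c_i^2+t/(8\alpha)$.*

*Proof.* By Hoeffding's lemma, $\exp(8\alpha\sum_{i\le n}X_i-8\alpha^2\sum_{i\le n}c_i^2)$ is a supermartingale. Apply Ville's inequality. ∎

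**Lemma A.2.** *Let $\mathcal K^1,\mathcal K^2,\dots$ be closed convex subsets of a product of $H$ simplices on $n$ points, each containing a point of full support. Let $\tilde\mu^1$ be uniform. Let $\mu^k$ minimize $\mathrm{KL}(\cdot\,\|\,\tilde\mu^k)$ over $\mathcal K^k$, where $\mathrm{KL}$ is summed over the simplices. Given gradients $g^k$, let $\tilde\mu_h^{k+1}\propto\mu_h^k\exp(-\eta g_h^k)$. Then every $\mu\in\bigcap_k\mathcal K^k$ satisfies*
$$\sum_k\langle g^k,\mu^k-\mu\rangle\le\frac{H\log n}\eta+\frac\eta2\sum_{k,h}\|g_h^k\|_\infty^2.$$

*Proof.* Hoeffding's lemma gives
$$\mathrm{KL}(\mu\|\tilde\mu^{k+1})-\mathrm{KL}(\mu\|\mu^k)\le\eta\langle g^k,\mu-\mu^k\rangle+\frac{\eta^2}2\sum_h\|g_h^k\|_\infty^2.$$
The Pythagorean inequality gives $\mathrm{KL}(\mu\|\mu^k)\le\mathrm{KL}(\mu\|\tilde\mu^k)$. Sum over $k$ and use $\mathrm{KL}(\mu\|\tilde\mu^1)\le H\log n$. ∎
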